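# The Price of Efficiency in Bandit Linear Optimization: High-Probability Regret from an Optimization Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an algorithm for bandit linear optimization that accesses the decision set $D\subset\mathbb R^n$ only through a linear optimization oracle. For every finite $D$, gains in $[-1,1]$ and any *adaptive* adversary, its regret is $O^*(\sqrt{nT\ln(|D|/\delta)})$ with probability $1-\delta$, where $O^*$ hides powers of $\ln T$. The algorithm uses $\mathrm{poly}(n,T)/\delta$ oracle calls and real-arithmetic operations. It thus matches the optimal bound of exponential weights without listing the decisions, which was known for special sets only. We also determine the cost of a smaller budget. With $q$ oracle calls, the optimal regret over sets of size at most $N$ is

$$\sqrt{nT\Big(\ln N+\ln\tfrac1\delta+\frac{\ln N\,\ln(1/\delta)}{\ln q}\Big)}$$

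up to powers of $\ln T$, provided that $5n\le N\le 2^n$, $\delta$ is below a constant, $T\ge\mathrm{poly}(n,\ln\frac1\delta)$ and $q\ge\mathrm{poly}(T)$.

## 1 Introduction

*Bandit linear optimization* is a game of $T$ rounds on a decision set $D\subset\mathbb R^n$. In round $t$ the adversary selects a vector $G_t$ with $|G_t^\top x|\le1$ for all $x\in D$. The player selects $x_t\in D$ and sees only the number $G_t^\top x_t$. An *oblivious* adversary fixes its vectors in advance. An *adaptive* one may use everything that precedes the random draw of $x_t$. The regret is $G_{\max}-G_{\rm alg}$, where

$$G_{\max}=\max_{x\in D}\sum_{t=1}^TG_t^\top x,\qquad G_{\rm alg}=\sum_{t=1}^TG_t^\top x_t .$$

Dani, Hayes and Kakade [11] obtained expected regret of order $\sqrt T$ against oblivious adversaries. Rakhlin, Tewari and Bartlett [21] (see also [6]) added a confidence bonus and obtained this rate with high probability against adaptive adversaries. Zimmert and Lattimore [24] sharpened the approach to

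$$O\big(\sqrt{nT\ln(|D|/\delta)}\big),\tag{1}$$

which is optimal [4]. These algorithms keep one weight per decision, and [21] asks for an efficient substitute. When $D$ consists of matchings or spanning trees, it is too large to list, but linear functions can be maximized over it. Can (1) be reached with this operation alone?

Known efficient algorithms give up part of the guarantee. Following [1], polynomial-time methods attain $O^*(n\sqrt T)$ in expectation against a fixed comparator [14, 15]. (Throughout, $O^*$ hides constants and powers of $\ln T$.) Against adaptive adversaries and with high probability, Braun and Pokutta [9] obtained regret of order $T^{2/3}$ from an optimization oracle, and Lee et al. [17] obtained $O^*(\mathrm{poly}(n)\sqrt T)$ on convex sets. The best general polynomial-time bound that we know of is $O^*(n^2\sqrt T)$ [24]. The rate (1) has been reached efficiently for paths in acyclic graphs, up to logarithms [18], and for subsets of a fixed size [4]. Both arguments use the structure of the particular set.

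We present an algorithm, **PL.P**, that attains (1) up to powers of $\ln T$ on every finite set. It runs in polynomial time, in a real-arithmetic model, whenever $1/\delta$ is polynomial in $T$. For perfect matchings or spanning trees of the complete graph on $v$ vertices, it gives $O^*(v^{3/2}\sqrt T)$, where the general bound of [24] gives $O^*(v^4\sqrt T)$. On arbitrary compact sets it gives $O^*(n\sqrt T)$.

For much smaller $\delta$, efficiency has a price. With polynomially many oracle calls, the sum $\ln|D|+\ln(1/\delta)$ in (1) becomes a product in our bound. We prove that this is unavoidable, and we find the whole trade-off between the two regimes.

The obstacle is that the bonus of [21] is a convex quadratic function of the decision, which a linear oracle cannot maximize. We therefore use no confidence bounds for individual decisions. The player follows a perturbed leader and treats the covariance of the perturbation as a *reserve*, which its estimation errors use up. It replenishes the reserve with Gaussian perturbations whose effect on the maximum it has tested with the oracle. The argument has two main steps. First, when no cheap perturbation is found, the failed search yields a good sampling distribution. Second, merging small perturbations in a binary counter makes $\ln\det$ of the reserve grow almost in proportion to the amount paid.

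Several ingredients are borrowed. The perturbed leader is from [16], and its analysis by smoothing is from [2]. Shrinking the perturbation as data arrive resembles random playout [20]. Wei [23] uses data-dependent perturbations to obtain $\sqrt T$ regret for linear bandits. Linear biases appear in [17, 24], and an auxiliary process driven by the estimation errors appears in [19]. Bounding the effect of selection by a log-cardinality is in the spirit of [22], and the binary counter is that of [7].

Section 2 states the algorithm and the results. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 lists open problems.

## 2 Algorithm PL.P and Its Regret Bound

Let $D$ be compact and put $h(\theta)=\max_{x\in D}\theta^\top x$. The oracle $\mathcal O$ is a measurable map that returns a maximizer $\mathcal O(\theta)\in D$. We count oracle calls, exact operations on real numbers, random draws and symmetric eigendecompositions.

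We may restrict to the span of $D$ and use a 2-approximate barycentric spanner as a basis. This takes $O(n^2\ln (2n))$ oracle calls [3]. We therefore assume that

$$e_1,\dots,e_n\in D\subset[-2,2]^n .$$

Then $\|x\|\le\rho:=2\sqrt n$ on $D$, and $\|G_t\|\le\sqrt n$. Let $\mathcal N$ be the number of Euclidean balls of radius $1/T$ needed to cover $D$ in these coordinates. The player is given a number $k\ge\ln(1+\mathcal N)$. For finite $D$ it can take $k=\ln(1+|D|)$, and $k=O(n\ln(nT))$ is always valid.

The algorithm has an integer parameter $q$ with $T\le q\le T/\delta$. Set

$$\ell=\ln\frac T\delta,\qquad \kappa=k+\ln q,\qquad \lambda=\sqrt{\frac{\kappa T}{n\ln T}},\qquad \Lambda=12\sqrt{\frac{\ell}{\ln q}},\qquad \gamma=\sqrt{\frac{n\ell}T},$$

$$\beta=\frac{1}{10^{5}\ell},\qquad \varepsilon=T^{-5},\qquad K=T^{30},\qquad L=\lceil8\log_2T\rceil .$$

Below, $z$ is a standard Gaussian vector and $[x]$ is the unit mass at $x$. For a finitely supported measure $\pi$, write $C_\pi=\sum_x\pi(x)xx^\top$.

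A *certificate* is a triple $(\phi,c,B)\in\mathbb R^n\times\mathbb R\times\mathbb R^{n\times n}$. Its *excess* is

$$\mathrm{ex}(\phi,c,B)=\mathbb E\big(h(\phi+Bz)-c\big)_+ .$$

A tiny excess means that, with high probability, the affine function $c-\phi^\top x$ bounds the perturbation $x^\top Bz$ on all of $D$. For $S\succ0$, let $P_S(B)$ be the matrix $(S^{-1/2}BB^\top S^{-1/2})^{1/2}$ with its eigenvalues truncated at $1$.

---

**Algorithm 1** PerturbedLeader.P (**PL.P**)

Start with $\theta=0$, $S=I$ and an empty store of certificates. Until $T$ rounds have been played, call Probe$(\theta,S)$ and proceed as follows.

- **If it returns a certificate $(\phi,c,B)$,** store it at level $0$ and set $\theta\leftarrow\theta-2L\phi$. Then, while two stored certificates $(\phi',c',B')$ and $(\phi'',c'',B'')$ have the same level, *merge* them:
  - replace them by one certificate at the next level,
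  $$(\phi,c,B)=\big(\phi'+\phi'',\ c'+c'',\ S^{1/2}(P_S(B')+P_S(B''))\big);$$
  - set $\theta\leftarrow\theta+\phi$ and $S\leftarrow S+BB^\top$.
- **If it returns a distribution $p_t$,** play the next round:
  - draw $x_t\sim p_t$ and observe $G_t^\top x_t$;
  - put $Q_t=C_{p_t}^{-1}$ and $\hat G_t=(G_t^\top x_t)\,Q_tx_t$;
  - set $\theta\leftarrow\theta+\hat G_t$ and $S\leftarrow S-4(Q_t+\hat G_t\hat G_t^\top)$.

---

**Algorithm 2** Probe$(\theta,S)$

1. Draw $K$ independent copies of $\mathcal O(\theta+S^{1/2}z)$. Let $\hat p$ be their empirical distribution and $\hat m$ its mean.
2. Let $\mathcal W=\{(\phi,X):\|\phi\|\le\lambda T,\ X\succeq0,\ \operatorname{tr}X=1\}$ and $(\phi_1,X_1)=(0,I/n)$. For $i=1,\dots,K$:
   - Draw $q$ fresh standard Gaussian vectors. Let $z_i$ be one that maximizes $h(\phi_i+S^{1/2}X_iz)$, and put $u_i=\mathcal O(\phi_i+S^{1/2}X_iz_i)$.
   - Put $a_i=1$ if this maximum exceeds $\phi_i^\top\hat m$, and $a_i=0$ otherwise.
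   - Obtain $(\phi_{i+1},X_{i+1})$ by a gradient descent step of size $T^{-23}$, projected onto $\mathcal W$, for the linear function
   $$f_i(\phi,X)=a_i\big(\phi^\top(u_i-\hat m)+u_i^\top S^{1/2}Xz_i\big).$$
3. Let $(\bar\phi,\bar X)$ be the average of the first $K$ iterates. If $\frac1K\sum_if_i(\phi_i,X_i)\le2\lambda$, **return** the certificate
$$\varepsilon\cdot\big(\bar\phi,\ \bar\phi^\top\hat m+6\lambda,\ S^{1/2}\bar X/\Lambda\big).$$
4. Otherwise put $M=\frac1K\sum_ia_iu_iz_i^\top$. Let $\mu$ be the least eigenvalue of the symmetric part of $S^{1/2}M$, and let $w=\lambda/\mu$. Put
$$p^0=\frac wK\sum_ia_i[u_i]+\Big(1-\frac wK\sum_ia_i\Big)\hat p,\qquad \pi=p^0+\frac\gamma n\sum_{j=1}^n[e_j].$$
5. While some $x$ in the support of $\pi$ has $x^\top C_\pi^{-1}S^{-1}C_\pi^{-1}x>\beta$, add $T^{-2}[x]$ to $\pi$. **Return** $\pi$ normalized to a probability distribution.

---

The player gives up, and repeats a fixed decision, if an instruction is undefined, if the loop in step 5 runs more than $T^2$ times, or once it has processed $T^7$ certificates. It also repeats a fixed decision if the bound below exceeds the trivial bound $2T$.

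**Theorem 2.1.** *There is a universal constant $C$ with the following property. Let $T\ge2$, $\delta\in(0,1)$ and $T\le q\le T/\delta$. Against any adaptive adversary, with probability at least $1-\delta$,* **PL.P** *satisfies*

$$G_{\max}\le G_{\rm alg}+C(\ln T)^{5/2}\sqrt{nT\,\ln\frac T\delta\,\Big(1+\frac{k}{\ln q}\Big)} .$$

*It makes at most $qT^{38}$ oracle calls and $q\cdot\mathrm{poly}(n,T)$ other operations.*

For finite $D$, the choice $q=\lfloor T/\delta\rfloor$ gives $O^*(\sqrt{nT\ln(|D|/\delta)})$. The choice $q=T$ gives polynomial time for every $\delta\le1/2$, with regret $O^*(\sqrt{nTk\ln(1/\delta)})$.

The next theorem shows that the product is necessary. It concerns players who know $n$, $T$, $\delta$ and a bound on $|D|$, but learn about $D$ only from the oracle and the observed gains.

**Theorem 2.2.** *Let $s$ be an integer with $1\le s\le n-1$. Let $\delta\le1/32$, $T\ge n^2\ln(1/\delta)$, $q\ge1$ and $s(n-1)\ge288\ln(8q)$. For every player that makes at most $q$ oracle calls in total, there are a set $D\subset\mathbb R^n$ with $|D|\le(5n)^s$, an oracle for $D$ and an oblivious adversary such that, with probability greater than $\delta$,*

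$$G_{\max}-G_{\rm alg}\ge c_0\sqrt{\frac{nT\,s\,\ln(1/\delta)}{\ln(8q)\,\ln T}} ,$$

*where $c_0>0$ is universal.*

**Corollary 2.3.** *Let $5n\le N\le2^n$, let $\delta$ be below a universal constant, let $T$ exceed a fixed polynomial in $n$ and $\ln(1/\delta)$, and let $q\ge T^{40}$. Consider the least regret that a player with $q$ oracle calls can guarantee with probability $1-\delta$, on all sets of size at most $N$ and against all adaptive adversaries. Up to constants and powers of $\ln T$, it equals*

$$\sqrt{nT\Big(\ln N+\ln\tfrac1\delta+\frac{\ln N\,\ln(1/\delta)}{\ln q}\Big)} .$$

## 3 Analysis

We may assume that the bound in Theorem 2.1 is at most $2T$. Since $\ln q\le\ell$, this gives

$$T\ge C_0\,n(k+\ell)\ln^5T,\tag{2}$$

where $C_0$ can be made as large as we wish by increasing $C$. In particular, $T$ and $q$ are large. Define

$$\alpha=\frac{40\kappa}{\lambda^2}=\frac{40\,n\ln T}T,\qquad \tau=T^{10}e^{-30\ell}.$$

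We will use the following consequences of (2) without comment:

$$\rho\le\sqrt T,\quad 1\le\lambda\le T,\quad 2L\le T,\quad \frac nT\le\gamma\le\frac12,\quad \frac{2\alpha}\beta\le\gamma,\quad (1+T+LT^7)\,\tau\le\frac\delta T .$$

For a function $\psi$, write $\psi_S(\theta)=\mathbb E\psi(\theta+S^{1/2}z)$. Note that $\nabla h_S(\theta)=\mathbb E\,\mathcal O(\theta+S^{1/2}z)$. We start with three facts about smoothing. The third says that the second-order cost of a small step can be paid for by reducing $S$.

**Lemma 3.1.** *Let $\psi$ be convex and $\rho$-Lipschitz, and let $S\succ0$.*

*(a) If $0\preceq S'\preceq S$, then $\psi\le\psi_{S'}\le\psi_S$.*

*(b) $\nabla^2\psi_S\preceq\rho\|S^{-1}\|^{1/2}I$.*

*(c) If $s^2=v^\top S^{-1}v\in(0,1/16]$, then*

$$\psi_{S-2vv^\top}(\theta+v)\le\psi_S(\theta)+v^\top\nabla\psi_S(\theta)+\rho\|S\|^{1/2}e^{-1/(128s^2)} .$$

*Proof.* Part (a) is Jensen's inequality. Part (b) follows from Gaussian integration by parts, which gives

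$$v^\top\nabla^2\psi_S(\theta)\,v=\mathbb E\big[(v^\top\nabla\psi(\theta+S^{1/2}z))\,(v^\top S^{-1/2}z)\big].$$

For (c), let $Z'$ be a centered Gaussian vector with covariance $S-vv^\top/s^2\succeq0$, and put $u(x)=\mathbb E\psi(\theta+xv/s+Z')$. This function is convex and $\rho\|S\|^{1/2}$-Lipschitz. Its second derivative is therefore a measure $\nu$ of mass at most $2\rho\|S\|^{1/2}$.

Let $N_r$ be the centered normal density with variance $r$, and put $U(x,r)=(u*N_r)(x)$. Then $\partial_x^2U=N_r*\nu=2\,\partial_rU$. The quantity to be bounded is

$$U(s,1-2s^2)-U(0,1)-s\,\partial_xU(0,1)=\int\Big[\int_0^s(s-x)N_1(x-a)\,dx-\frac12\int_{1-2s^2}^1N_r(s-a)\,dr\Big]d\nu(a).$$

Suppose that $|s-a|\le1/(4s)$. The first term in the bracket is at most $\frac12s^2e^{1/4}N_1(s-a)$. Since $1/r-1\le4s^2$, the subtracted term is at least $s^2e^{-1/8}N_1(s-a)$. So the bracket is negative.

For all other $a$ we have $|x-a|\ge1/(8s)$ on $[0,s]$, and the bracket is at most $\frac12e^{-1/(128s^2)}$. Integrating against $\nu$ proves (c). □

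### 3.1 High Confidence Guarantees for Probe

Consider a call to Probe in which

$$T^{-1}I\preceq S\preceq T^{18}I.\tag{3}$$

Put $m=\nabla h_S(\theta)$. For independent standard Gaussian vectors $z^{(1)},\dots,z^{(q)}$, define the convex function

$$f(\phi,X)=\mathbb E\max_{r\le q}\big(h(\phi+S^{1/2}Xz^{(r)})-\phi^\top\hat m\big)_+ .$$

Given everything before iteration $i$, the mean of $f_i(\phi_i,X_i)$ is $f(\phi_i,X_i)$.

Fix a cover of $D$ by $\mathcal N$ balls of radius $1/T$, and let $u_i'$ be the center of a ball containing $u_i$. Let $\mathbf U$, $\mathbf U'$ and $\mathbf Z$ be the $K\times n$ matrices with rows $a_iu_i$, $a_iu_i'$ and $z_i$. Let $\Pi$ be the orthogonal projection onto the column space of $\mathbf U'$. We say that the call is *good* if the following hold:

- (G1) $\|\hat m-m\|\le1/T$.
- (G2) $\|z_i\|\le T$ for all $i$.
- (G3) $\frac1K\sum_if(\phi_i,X_i)\le\frac1K\sum_if_i(\phi_i,X_i)+1$.
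- (G4) $\|\Pi\mathbf Z\|_F^2\le7\kappa K$ and $\|\mathbf Z\|_F^2\le TK$.

Condition (G4) is the only place where the size of $D$ enters.

**Lemma 3.2.** *Given the past, a call satisfying (3) is good with probability at least $1-5e^{-T}$.*

*Proof.* Condition (G1) fails with probability at most $e^{-T}$, by Lemma A.1 applied to each coordinate. The same holds for (G2), by Lemma A.2(a) and a union bound over $qK\le e^{31\ell}$ vectors.

For (G3), note that

$$0\le f_i(\phi_i,X_i)\le2\rho\lambda T+\rho T^9\|z_i\|.$$

By Lemma A.2(a), the conditional mean of $\|z_i\|^2$ is at most $2n+3\ln q+3\le T$. So the martingale differences $f(\phi_i,X_i)-f_i(\phi_i,X_i)$ have conditional variance at most $T^{21}$ and are bounded above by $T^{11}$. Lemma A.1 with $u=T$ shows that (G3) fails with probability at most $e^{-T}$.

For (G4), fix a value of $\mathbf U'$, and fix for each $i$ which of the $q$ vectors is selected. There are at most $((1+\mathcal N)q)^K\le e^{\kappa K}$ such choices. For a fixed choice, $\mathbf Z$ has independent standard normal entries. Hence $\|\Pi\mathbf Z\|_F^2$ is chi-squared with at most $n^2$ degrees of freedom, and $\|\mathbf Z\|_F^2$ is chi-squared with $nK$ degrees of freedom.

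Apply Lemma A.2(a) with $u=2\kappa K$ and take a union bound over the choices. Except with probability $2e^{-\kappa K}$, the two quantities are at most $2n^2+6\kappa K\le7\kappa K$ and $(2n+6\kappa)K\le TK$. □

**Lemma 3.3.** *If a good call returns a certificate $(\phi,c,B)$, then*

$$\mathrm{ex}(\phi,c,B)\le\tau,\qquad h(\phi)\le c\le\phi^\top m+7\lambda\varepsilon,\qquad\|\phi\|\le\varepsilon\lambda T,\qquad\|B\|_F\le T^{-2}.$$

*Proof.* The bound on $\|\phi\|$ holds by the definition of $\mathcal W$. Together with (G1), it gives the upper bound on $c$.

Put $\bar c=\bar\phi^\top\hat m+6\lambda$ and $\bar B=S^{1/2}\bar X$, and consider the closed convex set

$$\mathcal K=\{z:h(\bar\phi+\bar Bz)\le\bar c\}.$$

Convexity of $f$ and (G3) give $f(\bar\phi,\bar X)\le3\lambda$. By Markov's inequality $\Pr(z\in\mathcal K)^q\ge1/2$, and so $\Pr(z\notin\mathcal K)\le1/q$.

It follows that $\mathcal K$ contains the centered ball of radius $\sqrt{\ln q}$. Otherwise $\mathcal K$ would be disjoint from a half-space of Gaussian measure at least $\Pr(N(0,1)\ge\sqrt{\ln q})>1/q$.

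In particular $0\in\mathcal K$, which gives $h(\phi)\le c$. Since $e_j\in D$ and $\mathcal K$ contains the unit ball, each row of $\bar B$ has norm at most $6\lambda+(1+\rho)\lambda T$. Thus $\|\bar B\|_F\le T^3$ and $\|B\|_F\le T^{-2}$.

By convexity, $\Lambda\mathcal K$ contains all points within distance $(\Lambda-1)\sqrt{\ln q}\ge11\sqrt\ell$ of $\mathcal K$. Lemma A.2(b) gives $\Pr(z\notin\Lambda\mathcal K)\le e^{-60\ell}$. The variable $(h(\bar\phi+\bar Bz/\Lambda)-\bar c)_+$ vanishes on $\Lambda\mathcal K$ and is at most $\rho\|\bar Bz\|$ everywhere. By the Cauchy–Schwarz inequality, its mean is at most $\rho T^3e^{-30\ell}\le\tau$. Scaling by $\varepsilon$ only decreases it. □

**Lemma 3.4.** *A good call that does not return a certificate returns a distribution $p$ on $D$. With $Q=C_p^{-1}$, the following hold.*

*(a) $\operatorname{tr}(S^{-1}Q)\le2\alpha$, and $x^\top QS^{-1}Qx\le4\beta$ on the support of $p$.*

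*(b) $Q\preceq(2n/\gamma)I$ and $m^\top Qm\le4$.*

*(c) $|G^\top(m-\mathbb E_{x\sim p}x)|\le5\gamma$ whenever $|G^\top x|\le1$ on $D$.*

*Proof.* The diameter of $\mathcal W$ is at most $T^3$. By (3) and (G2), the gradients of the $f_i$ have norm at most $T^{11}$. Projected gradient descent with step $\eta$, diameter at most $R$ and gradient norms at most $\Gamma$ has regret at most $R^2/(2\eta)+\eta\Gamma^2K/2$ [25]. Here this equals $T^{29}\le K$.

Put $e=\frac1K\sum_ia_i(u_i-\hat m)$. Since the test in step 3 failed,

$$\mu-\lambda T\|e\|=\min_{(\phi,X)\in\mathcal W}\frac1K\sum_if_i(\phi,X)\ge2\lambda-1\ge\lambda .$$

Therefore $0<w\le1$ and $w\|e\|\le1/T$. So $p^0$ is a probability distribution, and its mean $m^0=\hat m+we$ satisfies

$$\|m^0-m\|\le2/T.\tag{4}$$

For every unit vector $v$ we have $\|M^\top S^{1/2}v\|\ge v^\top M^\top S^{1/2}v\ge\mu$. Hence

$$MM^\top\succeq\mu^2S^{-1}.\tag{5}$$

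Next let $A=\mathbf U^\top\mathbf U/K+I/T$. In operator norm, $\|\mathbf UA^{-1/2}\|\le\sqrt K$ and $\|(\mathbf U-\mathbf U')A^{-1/2}\|\le\sqrt{K/T}$. Thus $\|\mathbf U'A^{-1/2}\|\le2\sqrt K$. Write

$$KM=\mathbf U'^\top\Pi\mathbf Z+(\mathbf U-\mathbf U')^\top\mathbf Z .$$

Then (G4) gives $\|A^{-1/2}M\|_F\le2\sqrt{7\kappa}+1\le\sqrt{40\kappa}$. By (5), $\operatorname{tr}(S^{-1}A^{-1})\le40\kappa/\mu^2$. At the end of step 4 we have $C_\pi\succeq wA$, and so

$$\operatorname{tr}(S^{-1}C_\pi^{-1})\le\frac{40\kappa}{w\mu^2}=\frac{40\kappa}{\lambda\mu}\le\alpha .$$

During step 5, $x^\top C_\pi^{-1}x\le4nT\le T^2$ on $D$. By the Sherman–Morrison formula, each pass lowers $\operatorname{tr}(S^{-1}C_\pi^{-1})$ by at least $T^{-2}\beta/2$. The mass added is therefore at most $2\alpha/\beta\le\gamma$. So the loop ends within $T^2$ passes, and the final mass of $\pi$ is at most $1+2\gamma\le2$.

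Part (a) and the first claim in (b) follow. Since $C_p\succeq\frac12C_{p^0}\succeq\frac12m^0m^{0\top}$, we have $m^{0\top}Qm^0\le2$. Together with (4) and $Q\preceq2TI$, this gives the second claim in (b).

Finally, $p$ is within total variation distance $2\gamma$ of $p^0$. The quantity in (c) is thus at most $4\gamma+2\sqrt n/T\le5\gamma$. □

From now on we analyze a stopped run. It ends after round $T$, when the player gives up, or at the first call that is not good, before the output of that call is used. Sums over $t$ range over the rounds played in this run.

**Lemma 3.5.** *Condition (3) holds throughout the stopped run. A certificate at level $j$ has excess at most $2^j\tau$ and satisfies $\|B\|_F\le2^jT^{-2}$.*

*Proof.* We use induction over the steps of the run. Lemma 3.3 covers level $0$.

In a merge, the matrix $\tilde B'=S^{1/2}P_S(B')$ satisfies $\tilde B'\tilde B'^\top\preceq B'B'^\top$. Replacing $B'$ by $\tilde B'$ therefore increases neither the Frobenius norm nor, by Jensen's inequality, the excess. The same holds for $B''$. Both the norm and the excess are subadditive, the latter because $h$ is subadditive. This proves the claims about certificates.

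There are at most $T^7$ merges, and $2^j\le T^7$ at every level. Each merge thus adds at most $T^{10}I$ to $S$, which gives the upper bound in (3).

Only a played round can decrease $S$. Before such a round, Lemma 3.4(a) gives $S\succeq Q_t\succeq I/(4n)$. It also gives

$$\operatorname{tr}\big(4S^{-1}(Q_t+\hat G_t\hat G_t^\top)\big)\le8\alpha+16\beta\le\tfrac12 .\tag{6}$$

So the updated matrix is at least $S/2\succeq I/T$. □

### 3.2 Potential Function Analysis

Let $(\phi_j,c_j,B_j)$, $j=1,\dots,J$, now denote the certificates returned by Probe during the run. Let $d_j\le L$ be the number of merges whose result contains certificate $j$. Write $S_t$ and $m_t$ for the values of $S$ and $\nabla h_S(\theta)$ just before round $t$. Let $\mathbb E_t$ denote expectation over $x_t$, given the past, $p_t$ and $G_t$. Then $\mathbb E_t\hat G_t=G_t$.

We track the estimation errors in a vector $y$, which the player cannot observe. It starts at $0$. A merge with result $(\phi,c,B)$ adds $\phi$ to it, and round $t$ adds $G_t-\hat G_t$. At the end of the run,

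$$\sum_tG_t=\theta+y+\sum_j2(L-d_j)\phi_j .$$

Since $h$ is sublinear and $h(\phi_j)\le c_j$,

$$h\Big(\sum_tG_t\Big)\le h(\theta)+h(y)+\sum_j2(L-d_j)c_j .\tag{7}$$

We bound the first two terms by two potentials that share the reserve $S$. To see that the reserve suffices for both, note that $G_t^\top C_{p_t}G_t\le1$, and so $G_tG_t^\top\preceq Q_t$. For both $v=\hat G_t$ and $v=G_t-\hat G_t$, Lemma 3.4(a) then gives

$$2vv^\top\preceq4(Q_t+\hat G_t\hat G_t^\top),\qquad v^\top S_t^{-1}v\le4\alpha+8\beta\le12\beta .$$

Let $S_t^+$ be the reserve after round $t$. By Lemma 3.1(a), Lemma 3.1(c) and (3), both choices of $v$ satisfy

$$\psi_{S_t^+}(\xi+v)\le\psi_{S_t}(\xi)+v^\top\nabla\psi_{S_t}(\xi)+\tau\tag{8}$$

for every $\xi$ and every convex $\rho$-Lipschitz $\psi$.

#### 3.2.1 First term

**Lemma 3.6.** *At the end of the run,*

$$h(\theta)\le\sum_t\hat G_t^\top m_t+\sum_j(d_j-2L)c_j+15L\lambda\varepsilon J+2n+1 .$$

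*Proof.* The potential $h_S(\theta)$ bounds $h(\theta)$ from above and starts at a value of at most $\rho\sqrt n=2n$. It changes in three ways.

When certificate $j$ arrives, Lemma 3.1(b) bounds the Hessian of the potential by $TI$. By Lemma 3.3, the potential increases by at most

$$-2L\phi_j^\top\nabla h_S(\theta)+\tfrac T2(2L\varepsilon\lambda T)^2\le-2Lc_j+14L\lambda\varepsilon+L\lambda\varepsilon .$$

A merge whose result $(\phi,c,B)$ has level $i$ increases the potential by at most $\mathbb Eh(\phi+Bz)\le c+2^i\tau$. This uses the subadditivity of $h$ and Lemma 3.5. All merges together contribute at most $\sum_jd_j(c_j+\tau)$.

By (8), round $t$ increases the potential by at most $\hat G_t^\top m_t+\tau$. The terms involving $\tau$ sum to at most $1$. □

#### 3.2.2 Second term

The next lemma takes the place of the confidence bounds for individual decisions in [21].

**Lemma 3.7.** *With probability at least $1-\delta/T$, at the end of the run,*

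$$h(y)\le\sum_jd_jc_j+2n+16\sqrt{n\ell}+1 .$$

*Proof.* Let $b$ start at $\rho(\sqrt n+8\sqrt\ell)=2n+16\sqrt{n\ell}$, and let each merge with result $(\phi,c,B)$ add $c$ to it. Consider the potential

$$\Psi=\mathbb E_z\big(h(y+S^{1/2}z)-b\big)_+ .$$

Initially $\Psi\le\rho\,\mathbb E(\|z\|-\sqrt n-8\sqrt\ell)_+\le\tau$, by Lemma A.2(b). The arrival of a certificate does not change $\Psi$. By subadditivity, a merge increases $\Psi$ by at most the excess of its result. These increases total at most $LT^7\tau$.

In round $t$, apply (8) with $\psi=(h-b)_+$. The increase is at most

$$(G_t-\hat G_t)^\top\nabla\psi_{S_t}(y)+\tau .$$

The gradient is determined before $x_t$ is drawn, so the first term is a bounded martingale difference.

Hence the final potential satisfies $\mathbb E\Psi\le(1+T+LT^7)\tau\le\delta/T$. Since $h(y)-b\le\Psi$, Markov's inequality completes the proof. □

#### 3.2.3 The number of certificates

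**Lemma 3.8.** *With probability at least $1-\delta/T$, we have $\varepsilon J=O(\Lambda n\ln^2T)$.*

*Proof.* Define the *value* of a certificate as

$$\operatorname{tr}P_S(B)=\sum_i\min\{\sigma_i(S^{-1/2}B),1\},$$

where the $\sigma_i$ are singular values and $S$ is the current reserve. Let $V$ be the total value of the store. The store never holds more than $L$ certificates, so $V\le Ln$.

A new certificate has $S^{-1/2}B=\varepsilon\bar X/\Lambda$. It therefore adds exactly $\varepsilon/\Lambda$ to $V$. A played round decreases $S$, so it cannot decrease $V$.

Now consider a merge. Let $s_i\in[0,2]$ be the eigenvalues of $P_S(B')+P_S(B'')$. The merge increases $\ln\det S$ by

$$\Delta=\sum_i\ln(1+s_i^2).$$

Replacing the two certificates, with $S$ held fixed, lowers $V$ by $\sum_i(s_i-1)_+\le\Delta$.

The update of $S$ then lowers the value of each stored certificate by at most $\Delta/2$. Indeed, if its matrix $B$ is invertible, none of the numbers $\ln\sigma_i(S^{-1/2}B)$ increases, and their sum decreases by exactly $\Delta/2$. The claim follows because $u\mapsto\min\{e^u,1\}$ is 1-Lipschitz. It extends to singular $B$ by continuity.

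A merge thus lowers $V$ by at most $(1+L/2)\Delta\le L\Delta$. Summing over the run,

$$\frac{\varepsilon J}\Lambda\le L\Big(n+\sum_{\rm merges}\Delta\Big).\tag{9}$$

It remains to bound the total growth of $\ln\det S$. This quantity starts at $0$ and ends at most at $18n\ln T$. Put $\zeta_t=\hat G_t^\top S_t^{-1}\hat G_t$. By (6) and the inequality $-\ln(1-u)\le2u$ on $[0,\frac12]$, round $t$ lowers $\ln\det S$ by at most $8(2\alpha+\zeta_t)$.

By Lemma 3.4(a), $0\le\zeta_t\le4\beta$ and $\mathbb E_t\zeta_t\le\operatorname{tr}(S_t^{-1}Q_t)\le2\alpha$. Lemma A.1 with $u=\ell$ gives $\sum_t\zeta_t\le4\alpha T$ with probability at least $1-\delta/T$. On this event,

$$\sum_{\rm merges}\Delta\le18n\ln T+48\alpha T=O(n\ln T).$$

Substituting into (9) proves the lemma. □

#### 3.2.4 Estimated and actual gains

**Lemma 3.9.** *With probability at least $1-\delta/T$,*

$$\sum_t\big(\hat G_t^\top m_t-G_t^\top x_t\big)\le16\sqrt{nT\ell}.$$

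*Proof.* We use Bernstein's inequality, as in [21, Lemma 3.3]. Let $Y_t$ be the summand. Lemma 3.4(c) gives $\mathbb E_tY_t\le5\gamma$. Lemma 3.4(b) gives

$$\mathbb E_t(\hat G_t^\top m_t)^2\le m_t^\top Q_tm_t\le4,\qquad|\hat G_t^\top m_t|\le2\sqrt{x_t^\top Q_tx_t}\le6n/\sqrt\gamma .$$

Hence $\mathbb E_tY_t^2\le9$ and $Y_t-\mathbb E_tY_t\le9n/\sqrt\gamma$. By Lemma A.1 with $u=\ell$, with the stated probability,

$$\sum_tY_t\le5\gamma T+3\sqrt{2T\ell}+6n\ell/\sqrt\gamma .$$

Since $n\ell=\gamma^2T$ and $\gamma\le1$, this is at most $16\gamma T=16\sqrt{nT\ell}$. □

### 3.3 Plugging In

The run makes at most $T+T^7$ calls to Probe. By Lemmas 3.2 and 3.5 and by (2), all of them are good with probability at least $1-\delta/T$. With probability at least $1-4\delta/T\ge1-\delta$, this holds together with the conclusions of Lemmas 3.7–3.9.

On this event $J=O(T^5\Lambda n\ln^2T)<T^7$. So the player does not give up, and the stopped run contains all $T$ rounds.

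Substitute Lemmas 3.6 and 3.7 into (7). The coefficient of $c_j$ is $(d_j-2L)+d_j+2(L-d_j)=0$. Lemma 3.9 then gives

$$G_{\max}-G_{\rm alg}\le15L\lambda\varepsilon J+16\sqrt{nT\ell}+4n+16\sqrt{n\ell}+2 .$$

By Lemma 3.8, the first term is

$$O\big(\lambda\Lambda n\ln^3T\big)=O\Big((\ln T)^{5/2}\sqrt{nT\ell\,\kappa/\ln q}\Big).$$

The other terms are $O(\sqrt{nT\ell})$. Since $\kappa/\ln q=1+k/\ln q$, this is the claimed bound.

Each call to Probe uses $(q+1)K$ oracle calls. The total, including the spanner, is therefore at most $qT^{38}$. Projection onto $\mathcal W$ requires one eigendecomposition and a projection onto the simplex. Every other step also takes $q\cdot\mathrm{poly}(n,T)$ operations. This proves Theorem 2.1. □

## 4 A Matching Lower Bound

The construction hides one long decision from the oracle, as in lower bounds for approximating the diameter of a convex body [10]. We combine this with a change of measure under common Gaussian noise, as in [13].

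*Proof of Theorem 2.2.* Put $d=n-1$. In each $s$-dimensional coordinate subspace of $\mathbb R^d$, take a $\frac12$-net of the unit sphere with at most $5^s$ points. Let $W$ be the union of these nets, multiplied by $\sqrt d$. Then $|W|\le(5d)^s$. The $s$ largest coordinates of any $\theta\in\mathbb R^d$ have norm at least $\sqrt{s/d}\,\|\theta\|$, so

$$\max_{w\in W}\theta^\top w\ge\tfrac12\sqrt s\,\|\theta\| .\tag{10}$$

Set

$$r^2=\frac{sd}{8\ln(8q)},\qquad\sigma^2=\frac1{32\ln(16T)},\qquad b^2=\frac{\ln(1/\delta)}{14},\qquad a=\frac{b\sigma}{\sqrt T}.$$

The hypotheses give $r\ge6$ and $a\max\{r,\sqrt d\}\le an\le1/4$.

Let $v$ be uniform on the unit sphere of $\mathbb R^d$. Define

$$D_0=\{1\}\times W,\qquad D_v=D_0\cup\{(1,rv)\}.$$

Fix an oracle for $D_0$. The oracle for $D_v$ gives the same answer unless $(1,rv)$ is strictly better.

The game is played on $D_v$ with $G_t=(\tilde\eta_t,av)$. Here the $\eta_t$ are independent $N(0,\sigma^2)$ variables, and $\tilde\eta_t$ is $\eta_t$ clipped to $[-\frac12,\frac12]$. All gains lie in $[-1,1]$.

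We compare the game with two auxiliary experiments. In both, the player uses the oracle for $D_0$ and plays decisions $(1,w_t)\in D_0$. Under $\mathbb P_0$ it observes $o_t=\eta_t$. Under $\mathbb P_1$ it observes $o_t=\eta_t+av^\top w_t$. After an observation outside $[-1,1]$, we let it repeat a fixed decision.

Let $\mathcal E$ be the following event, which depends on $v$, the player's random seed and the observations:

1. Every query $(\theta_0,\theta)$ satisfies $r\,\theta^\top v\le\frac12\sqrt s\,\|\theta\|$.
2. $|o_t|\le1/4$ for all $t$.
3. $\sum_t(v^\top w_t)^2\le8T$.
4. $\sum_t(v^\top w_t)\,o_t\ge-3\sigma\sqrt T$.

Under $\mathbb P_0$, the vector $v$ is independent of the run, and $\mathbb E(v^\top w_t)^2=1$. Each condition then fails with probability at most $1/8$. This follows, in order, from Lemma A.2(c), the Gaussian tail bound, Markov's inequality and Chebyshev's inequality. Hence $\mathbb P_0(\mathcal E)\ge1/2$.

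On $\mathcal E$,

$$\ln\frac{d\mathbb P_1}{d\mathbb P_0}=\sum_t\Big(\frac{a(v^\top w_t)\,o_t}{\sigma^2}-\frac{a^2(v^\top w_t)^2}{2\sigma^2}\Big)\ge-3b-4b^2\ge-1-7b^2 .$$

Therefore $\mathbb P_1(\mathcal E)\ge\sqrt\delta/(2e)>\delta$.

Run the actual game and the second experiment with the same $v$, noise and seed. On $\mathcal E$, condition 1 and (10) show that the two oracles agree on every query. Condition 2 gives $|\eta_t|\le1/2$, so no clipping occurs. The two runs thus coincide. By condition 3, the regret against $(1,rv)$ is

$$a\sum_t(r-v^\top w_t)\ge aT(r-\sqrt8)\ge\tfrac12arT ,$$

which has the stated order. Averaging over $v$ and the noise gives a fixed set and a fixed sequence of gains. □

*Proof of Corollary 2.3.* For the upper bound, apply Theorem 2.1 with $k=\ln(1+N)$ and the parameter $q'=\lfloor\min\{q/T^{38},T/\delta\}\rfloor\ge T$. Then $\ln q'$ has order $\min\{\ln q,\ell\}$. Consequently,

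$$\ell\Big(1+\frac k{\ln q'}\Big)=O\Big(\ell+k+\frac{k\ln(1/\delta)}{\ln q}\Big).$$

For the first two terms of the lower bound, we use the following result of [4]. Let $D$ consist of the indicator vectors of the $m$-element subsets of $\{1,\dots,n\}$. Let $\delta$ be below a universal constant, and let $T$ exceed a polynomial in $n$, $m$ and $\ln(1/\delta)$. Then every player suffers regret $\Omega(\sqrt{nT\ln(|D|/\delta)})$ with probability at least $\delta$ against some adaptive adversary.

Apply this at level $2\delta$, with the largest $m\le n/2$ such that $\binom nm\le N$. For this choice $\ln\binom nm=\Omega(\ln N)$.

For the third term, apply Theorem 2.2 with $s=\lfloor\ln N/\ln(5n)\rfloor$. If its condition $s(n-1)\ge288\ln(8q)$ fails, then $\ln N=O(\ln q)$, and the third term is bounded by a constant times the second. □

## 5 Conclusions and Open Problems

At inverse-polynomial failure probabilities, a linear optimization oracle suffices to match exponential weights against adaptive adversaries, up to powers of $\ln T$. At much smaller failure probabilities, Corollary 2.3 describes how the optimal regret depends on the number of oracle calls.

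Our polynomial is far too large for practice, and we have not analyzed finite-precision arithmetic. It would be useful to obtain the same regret with few oracle calls per round, and to remove the extra powers of $\ln T$. The lower bound applies to players who see $D$ only through the oracle. We do not know whether the product of $\ln|D|$ and $\ln(1/\delta)$ is also unavoidable in polynomial time on explicit sets, such as the matchings of a general graph.

## A Concentration Inequalities

Lemma A.1 follows from [12]. For Lemma A.2, see [8] for parts (a) and (b), and [5] for part (c).

**Lemma A.1** (Bernstein's inequality for martingales). *Let $Y_1,\dots,Y_K$ be martingale differences with $Y_i\le b$ and conditional variances at most $\sigma^2$. For every $u>0$,*

$$\Pr\Big(\sum_iY_i>\sqrt{2K\sigma^2u}+\tfrac23bu\Big)\le e^{-u}.$$

**Lemma A.2.** *Let $u>0$.*

*(a) A chi-squared variable with at most $d$ degrees of freedom exceeds $2d+3u$ with probability at most $e^{-u}$.*

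*(b) Let $z$ be standard Gaussian in $\mathbb R^n$. If $\Pr(z\in\mathcal K)\ge1/2$, then $\Pr(\operatorname{dist}(z,\mathcal K)>u)\le e^{-u^2/2}$. Also, $\Pr(\|z\|>\sqrt n+u)\le e^{-u^2/2}$.*

*(c) If $v$ is uniform on the unit sphere of $\mathbb R^d$, then $\Pr(\theta^\top v>u\|\theta\|)\le e^{-du^2/2}$ for every $\theta$.*
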